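# Boundary flux control for the Boussinesq equation with nonstandard boundary conditions: a short proof of the optimality condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the optimality condition of Kim and Alekseev for the nonstationary Boussinesq equation controlled by the boundary dynamical pressure and heat flux. Errors of sign, weight and transposition in their printed statement are corrected. In two dimensions no extra regularity is assumed. In three dimensions the optimal state is assumed to lie in $L^4(0,T;L^6)$, which is weaker than their hypothesis $L^6(0,T;H^1)$. The Galerkin argument that solves the state equation also corrects approximate solutions, and a minimax lemma then gives the adjoint system and the variational inequality together. Pontryagin's maximum principle follows. We also prove that an optimal pair exists among the weak solutions satisfying the energy inequality; in two dimensions all weak solutions satisfy it.

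## 1. Introduction

Necessary optimality conditions for viscous incompressible flows have been obtained in several ways.

In [2] Pontryagin's maximum principle is proved for the evolutionary Navier–Stokes equations with nonsmooth boundary controls. In [3] a generalized Boussinesq model is treated by the Dubovitskii–Milyutin formalism. In [4, 5] two-dimensional boundary control problems are treated by differentiating the control-to-state map. In [6] this differentiation is avoided for the three-dimensional Brinkman–Forchheimer equations, by solving regularized intermediate adjoint systems and passing to the limit.

In [1] Kim and Alekseev study the problem considered here (see also [7]). Their main result is the optimality system of [1, Theorem 3]. They solve a perturbed state equation, under a smallness condition on the buoyancy, and pass by compactness to the linearized equation. They then solve the adjoint equation by another Galerkin scheme and integrate the last two solutions by parts against each other.

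In this paper only one evolution equation is solved. We move the state and the control independently, so that the state equation fails by an explicit residual. We then restore the equation at a cost bounded by that residual. The resulting inequality says that each variation has its own multiplier in a fixed ball, and convexity gives one multiplier for all variations. This removes the linearized problem, the convergence of difference quotients, the existence theory for the adjoint equation and the integration by parts between two weak solutions. Neither uniqueness of the state nor smallness of the buoyancy is needed.

The tools are classical. Deriving multipliers from a residual bound is the exact penalization idea of Ioffe [8] and Clarke [9]; see also [10, 11]. The minimax lemma is due to Kneser [12], the compactness argument to Hopf [13], and the weak–strong estimate follows Serrin [14]. Lemma 3.1 is a version of [1, Lemma 5.1] in which the base point need not be a solution and the bound is linear in the data. Our contribution is to combine these tools for this problem, and we prove each in the form used.

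Let $\Omega\subset\mathbb R^N$, $N=2,3$, be a bounded domain whose smooth boundary $\Gamma$ is the disjoint union of $\Gamma_1$ and $\Gamma_2$. Put $Q=\Omega\times(0,T)$ and $\Sigma_i=\Gamma_i\times(0,T)$, with $T<\infty$. Let $n$ be the unit normal, $z_n=(z\cdot n)n$ and $z_\tau=z-z_n$. The velocity $z$, pressure $\pi$ and temperature $w$ satisfy

$$
\begin{cases}
z_t-\nu\Delta z+(z\cdot\nabla)z+\beta\xi w=-\nabla\pi,\quad \operatorname{div}z=0 & \text{in }Q,\\
w_t-k\Delta w+z\cdot\nabla w=0 & \text{in }Q,\\
z_\tau=0,\quad \pi+\tfrac12|z|^2=v_1\cdot n,\quad w=0 & \text{on }\Sigma_1,\\
z=0,\quad -k\,\partial w/\partial n=v_2 & \text{on }\Sigma_2,\\
z(0)=z_0,\quad w(0)=w_0 & \text{in }\Omega .
\end{cases}\tag{1.1}
$$

Here $\nu,k,\beta$ are positive constants and $\xi\in L^\infty(\Omega)^N$. We let $n$ point inward, because this orientation gives the weak formulation used in [1]. The other orientation only changes the sign of the operator $G$ below.

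Given $\alpha_i\le\beta_i$ in $L^2(\Sigma_i)$, the admissible controls are

$$U_a=\{(v_1,v_2)\in L^2(\Sigma_1)^N\times L^2(\Sigma_2):\ v_1\in[\alpha_1,\beta_1]^N,\ v_2\in[\alpha_2,\beta_2]\ \text{a.e.}\}.$$

Writing $y=(z,w)$ and $v=(v_1,v_2)$, we minimize the linear functional

$$J(y,v)=N_1\int_{\Sigma_1}r_1\cdot z_n+N_2\int_{\Sigma_2}r_2\,w+\int_{\Sigma_2}r_3\,v_2,\tag{1.2}$$

where $N_1,N_2>0$, $r_1\in L^2(\Sigma_1)^N$ and $r_2,r_3\in L^2(\Sigma_2)$.

The thermal cost in [1] is defined as $N_2\int_{\Sigma_2}r\,\partial w/\partial n$ for a weight $r$. By the boundary condition, this is the case $r_2=0$, $r_3=-N_2r/k$. From its formula (5.30) on, [1] computes instead with $N_2\int_{\Sigma_2}rw$, which is the case $r_2=r$, $r_3=0$. Thus (1.2) covers both readings. The printed theorem needs correction under either one, as Remark 5.2 shows.

## 2. Preliminaries

We write $(\cdot,\cdot)$ and $|\cdot|$ for the product and norm of $L^2(\Omega)$, $|\cdot|_m$ for the $L^m$ norm, and $\|\cdot\|$ for the $H^1$ norm. Put $s=2N/(N-1)$, so that $\frac12+\frac1{2N}+\frac1s=1$.

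In accordance with (1.1), let $V$ be the $H^1$ closure of the smooth solenoidal fields with $\psi_\tau=0$ on $\Gamma_1$ and $\psi=0$ on $\Gamma_2$. Let $W$ be the $H^1$ closure of the smooth functions vanishing on $\Gamma_1$. Put $\mathbf V=V\times W$ and let $\mathbf H$ be its $L^2$ closure. Then $\mathbf V\subset\mathbf H\subset\mathbf V^*$, and the first embedding is compact. We assume $y_0=(z_0,w_0)\in\mathbf H$.

For $y=(z,w)$, $\hat y=(\hat z,\hat w)$ and $\varphi=(\psi,\chi)$ in $\mathbf V$, define

$$
\begin{aligned}
\langle Ay,\varphi\rangle&=a(y,\varphi)=\nu(\operatorname{rot}z,\operatorname{rot}\psi)+k(\nabla w,\nabla\chi)+\beta(\xi w,\psi),\\
\langle B(y,\hat y),\varphi\rangle&=b(y,\hat y,\varphi)=(\operatorname{rot}z\times\hat z,\psi)+(z\cdot\nabla\hat w,\chi),\\
\langle Gv,\varphi\rangle&=\int_{\Gamma_1}v_1\cdot\psi_n+\int_{\Gamma_2}v_2\chi .
\end{aligned}
$$

For $N=2$, $\operatorname{rot}z\times\hat z$ means $(\operatorname{rot}z)(-\hat z_2,\hat z_1)$.

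Besides the Sobolev and trace theorems we use the interpolation inequality

$$|\varphi|_s^2\le C|\varphi|\,\|\varphi\|\tag{2.1}$$

and Gaffney's inequality [15, Ch. 5]: on a smooth bounded domain, every $H^1$ field with $\psi_\tau=0$ on $\Gamma$ satisfies $\|\psi\|^2\le C(|\operatorname{rot}\psi|^2+|\operatorname{div}\psi|^2+|\psi|^2)$.

**Lemma 2.1.** *The forms $a$ and $b$ are bounded on $\mathbf V$, and there are $c,C>0$ such that*

$$a(y,y)\ge c\|y\|^2-C|y|^2,\qquad b(y,\hat y,\varphi)=-b(y,\varphi,\hat y),\tag{2.2}$$

$$|b(y,\hat y,\varphi)|\le C|\hat y|_{2N}\big(\|y\|\,|\varphi|_s+|y|_s\|\varphi\|\big).\tag{2.3}$$

*Proof.* Boundedness follows from the Hölder and Sobolev inequalities, and the lower bound for $a$ from Gaffney's inequality. The first term of $b$ is pointwise skew in $\hat z,\psi$. Since $\operatorname{div}z=0$ and $z\hat w\chi$ vanishes on $\Gamma$, the second term equals $-(z\cdot\nabla\chi,\hat w)$. This proves skew symmetry. Hölder's inequality, with the second term in this form, gives (2.3). □

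Put

$$Y=L^\infty(0,T;\mathbf H)\cap L^2(0,T;\mathbf V),\qquad F=L^2(0,T;\mathbf V^*),\qquad S=L^4(0,T;L^{2N}(\Omega)^{N+1}).$$

By (2.1), $Y\subset L^4(0,T;L^s)$. In particular $Y\subset S$ when $N=2$.

Let $\|\cdot\|_Y$ be the larger of the two norms defining $Y$. Its unit ball $Y_1$ is bounded, closed and convex in $L^2(0,T;\mathbf V)$, hence weakly compact there. For $f\in F$ put

$$\|f\|_*=\max_{P\in Y_1}\int_0^T\langle f,P\rangle\,dt\ \le\ \|f\|_F .$$

With time derivatives taken in the sense of distributions, define

$$E(y)=y'+Ay+B(y,y),\qquad L_{\hat y}d=d'+Ad+B(\hat y,d)+B(d,\hat y).$$

Then

$$E(\hat y+d)=E(\hat y)+L_{\hat y}d+B(d,d).\tag{2.4}$$

If $y\in Y$ and $E(y)\in F$, then $y'\in L^1(0,T;\mathbf V^*)$. So $y$ is continuous in $\mathbf V^*$ and weakly continuous in $\mathbf H$.

**Definition 1.** A *weak solution* of (1.1) is a function $y\in Y$ with $E(y)=Gv$ and $y(0)=y_0$.

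**Lemma 2.2.** *Let $\hat y\in Y\cap S$ with $\|\hat y\|_S\le R$, and let $f\in F$, $d_0\in\mathbf H$. Suppose that $d\in Y$ satisfies, for almost every $t$,*

$$\tfrac12|d(t)|^2+\int_0^t\big[a(d,d)+b(d,\hat y,d)\big]\le\tfrac12|d_0|^2+\int_0^t\langle f,d\rangle.\tag{2.5}$$

*Then, with $K_R$ depending only on $R$, $T$, the domain and the coefficients,*

$$\|d\|_Y\le K_R\big(|d_0|+\|f\|_*\big).\tag{2.6}$$

*Proof.* By (2.3), (2.1) and Young's inequality,

$$|b(d,\hat y,d)|\le C|\hat y|_{2N}|d|^{1/2}\|d\|^{3/2}\le\tfrac c2\|d\|^2+C|\hat y|_{2N}^4|d|^2 .$$

Cutting $d$ off at time $t$ does not increase $\|d\|_Y$, so $\int_0^t\langle f,d\rangle\le\|f\|_*\|d\|_Y$. Hence

$$|d(t)|^2+c\int_0^t\|d\|^2\le|d_0|^2+2\|f\|_*\|d\|_Y+C\int_0^t(1+|\hat y|_{2N}^4)|d|^2 .$$

Gronwall's lemma gives $\|d\|_Y^2\le Ce^{C(T+R^4)}(|d_0|^2+\|f\|_*\|d\|_Y)$, which implies (2.6). □

**Lemma 2.3.** *Let $\mathcal F$ be a convex family of continuous affine functions on a compact convex set $\mathcal K$. If each member of $\mathcal F$ is nonnegative at some point, then all are nonnegative at a common point.*

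*Proof.* Otherwise, by compactness, finitely many members $\Lambda_1,\dots,\Lambda_m$ have no such common point. The compact convex set $(\Lambda_1,\dots,\Lambda_m)(\mathcal K)$ then misses $[0,\infty)^m$. Strict separation in $\mathbb R^m$ gives $\lambda_i\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_i\Lambda_i<0$ on $\mathcal K$. This contradicts $\sum\lambda_i\Lambda_i\in\mathcal F$. □

## 3. Existence of a weak solution of the state equation

We solve the state equation by Galerkin's method around a base point $\hat y$.

**Lemma 3.1.** *For $\hat y,f,d_0$ as in Lemma 2.2 there is $d\in Y$ satisfying (2.6) and*

$$L_{\hat y}d+B(d,d)=f,\qquad d(0)=d_0.\tag{3.1}$$

*Proof.* By the spectral theorem, $\mathbf H$ has an orthonormal basis $(e_j)$ that is also an orthogonal basis of $\mathbf V$, with $\|e_j\|\uparrow\infty$.

*Approximation.* Seek $d_m(t)\in\operatorname{span}(e_1,\dots,e_m)$ with

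$$\langle L_{\hat y}d_m+B(d_m,d_m)-f,e_j\rangle=0,\qquad(d_m(0)-d_0,e_j)=0\qquad(j\le m).\tag{3.2}$$

This is a quadratic system of ordinary differential equations with integrable coefficients, so it has a local solution. Test it with $d_m$. By (2.2), the terms $b(\hat y,d_m,d_m)$ and $b(d_m,d_m,d_m)$ vanish. Thus $d_m$, restricted to any compact interval $[0,t_1]$ of existence and extended by zero, satisfies (2.5). By Lemma 2.2, $d_m$ exists on $[0,T]$ and satisfies (2.6).

*Compactness.* For fixed $j$, (3.2) and (2.6) bound $(d_m,e_j)$ in $W^{1,1}(0,T)$, which embeds compactly in $L^2(0,T)$. The tails are uniformly small:

$$\int_0^T\sum_{j>l}(d_m,e_j)^2\le\|e_{l+1}\|^{-2}\int_0^T\|d_m\|^2 .$$

Hence a subsequence converges to some $d$ strongly in $L^2(0,T;\mathbf H)$ and weakly in $L^2(0,T;\mathbf V)$. By (2.1) it also converges strongly in $L^2(0,T;L^s)$. The limit satisfies (2.6), since $Y_1$ is weakly closed.

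*Passage to the limit.* Let $\varphi=\theta(t)e_j$ with $\theta\in C^1[0,T]$ and $\theta(T)=0$. For $m\ge j$,

$$\int_0^T\big[-(d_m,\varphi')+a(d_m,\varphi)+b(\hat y,d_m,\varphi)+b(d_m,\hat y,\varphi)+b(d_m,d_m,\varphi)-\langle f,\varphi\rangle\big]=(d_0,\varphi(0)).$$

The linear terms converge by weak convergence. The quadratic term is a sum of integrals of products of three factors: a first derivative of $d_m$, weakly convergent in $L^2(Q)$; a component of $d_m$, strongly convergent in $L^2(0,T;L^s)$; and a component of $\varphi\in L^\infty(0,T;L^{2N})$. So it converges too, and the identity holds for $d$. Since the $e_j$ span a dense subspace of $\mathbf V$, this is (3.1). □

**Theorem 3.1.** *Let $v\in U_a$.*

*(i) Suppose that $\hat y\in Y\cap S$, $\|\hat y\|_S\le R$, $E(\hat y)\in F$ and $\hat y(0)=y_0$. Then (1.1) has a weak solution $y$ with*

$$\|y-\hat y\|_Y\le K_R\,\|E(\hat y)-Gv\|_* .\tag{3.3}$$

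*(ii) Problem (1.1) has a weak solution satisfying the energy inequality*

$$\tfrac12|y(t)|^2+\int_0^ta(y,y)\le\tfrac12|y_0|^2+\int_0^t\langle Gv,y\rangle\quad\text{for a.e. }t.\tag{3.4}$$

*Proof.* (i) Apply Lemma 3.1 with $f=Gv-E(\hat y)$ and $d_0=0$. By (2.4), $y=\hat y+d$ is the required solution.

(ii) Apply it with $\hat y=0$, $f=Gv$ and $d_0=y_0$. The approximations satisfy (3.4). Along a subsequence they converge in $\mathbf H$ for almost every $t$. The quadratic form $\int_0^t[a(y,y)+C|y|^2]$ is nonnegative and continuous on $L^2(0,T;\mathbf V)$, hence weakly lower semicontinuous. Together with strong convergence in $L^2(0,T;\mathbf H)$, this gives (3.4) in the limit. □

## 4. Existence of an optimal pair

**Definition 2.** Let $M$ be the set of pairs $(y,v)$ in which $v\in U_a$ and $y$ is a weak solution with control $v$. Let $M_e\subset M$ consist of the pairs satisfying (3.4). A pair is *optimal* in either set if it minimizes $J$ on that set.

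The admissible set defined in [1] is $M$. However, the existence proof there takes an energy inequality for granted for every admissible pair, which is not justified when $N=3$. We therefore prove existence in $M_e$ and the optimality condition in both sets. We do not claim that the minimum over $M$ is attained when $N=3$. The optimality condition in $M$, which is the main theorem of [1], uses nothing further from this section.

**Lemma 4.1.** *Let $\hat y$ be as in Theorem 3.1(i), and put $g=E(\hat y)$. Then $\hat y$ satisfies (3.4) with equality and with $g$ in place of $Gv$. Moreover, (3.3) holds for every $(y,v)\in M_e$.*

*Proof.* Let $y\in Y$ satisfy $E(y)=f\in F$ and $y(0)=y_0$. Fix $t>0$ and an even mollifier $\rho_h$. Put $y^h(\sigma)=\int_0^t\rho_h(\sigma-\tau)y(\tau)\,d\tau$, and define $\hat y^h$ likewise. Since $\rho_h'$ is odd, the terms containing it cancel in the product rule, leaving

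$$\big[(y,\hat y^h)+(\hat y,y^h)\big]_0^t=\int_0^t\big[\langle y',\hat y^h\rangle+\langle\hat y',y^h\rangle\big].$$

Let $h\to0$. By weak continuity, each product on the left tends to $\frac12(y,\hat y)$ at each endpoint. On $(0,t)$ we have $\hat y^h\to\hat y$ in $L^2(\mathbf V)\cap L^4(L^{2N})$ and $y^h\to y$ in $L^2(\mathbf V)\cap L^4(L^s)$. Insert the equations for $y'$ and $\hat y'$, and write $b(y,y,\hat y^h)=-b(y,\hat y^h,y)$. Then (2.3) allows passage to the limit:

$$(y(t),\hat y(t))=|y_0|^2+\int_0^t\big[\langle f,\hat y\rangle+\langle g,y\rangle-a(y,\hat y)-a(\hat y,y)+b(y-\hat y,\hat y,y)\big].\tag{4.1}$$

The choice $y=\hat y$ gives the energy equality.

For $(y,v)\in M_e$, add this equality to (3.4) and subtract (4.1). With $d=y-\hat y$ we have $b(d,\hat y,y)=b(d,\hat y,d)$. The result is therefore (2.5) with $d_0=0$ and forcing $Gv-g$. Lemma 2.2 gives (3.3). □

**Theorem 4.1.** *There is an optimal pair in $M_e$. If $N=2$, then $M_e=M$.*

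*Proof.* The set $M_e$ is nonempty by Theorem 3.1(ii). Let $(y_m,v_m)$ be a minimizing sequence. Since $U_a$ is bounded, closed and convex, we may assume $v_m\rightharpoonup v\in U_a$. Lemma 2.2 with $\hat y=0$ bounds $y_m$ in $Y$.

The last two steps of the proof of Lemma 3.1 apply to $y_m$, with the weakly convergent forcing $Gv_m$. They give a subsequence converging weakly in $L^2(0,T;\mathbf V)$ and strongly in $L^2(0,T;\mathbf H)$ to a weak solution $y$ with control $v$.

By the trace inequality $\|\varphi\|_{L^2(\Gamma)}^2\le C|\varphi|\|\varphi\|$, the traces converge strongly in $L^2(\Gamma\times(0,T))$. Hence $\int_0^t\langle Gv_m,y_m\rangle\to\int_0^t\langle Gv,y\rangle$, and (3.4) passes to the limit as before. Also $J(y_m,v_m)\to J(y,v)$, so $(y,v)$ is optimal.

If $N=2$, every weak solution lies in $S$ and satisfies (3.4) by Lemma 4.1. □

## 5. Optimality condition

For $N=3$, [1] assumes $y_*\in L^6(0,T;\mathbf V)$. This implies the hypothesis below, since $H^1\subset L^6$.

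**Theorem 5.1.** *Let $(y_*,v_*)$, with $y_*=(z_*,w_*)$, be optimal in $M$ or in $M_e$. If $N=3$, assume $y_*\in L^4(0,T;L^6)$. Then there is $P=(p,q)\in Y$, with $P'\in L^{4/3}(0,T;\mathbf V^*)$ and $P(T)=0$, such that for almost every $t$ and all $(\psi,\chi)\in\mathbf V$,*

$$-\langle p',\psi\rangle+\nu(\operatorname{rot}p,\operatorname{rot}\psi)+(\operatorname{rot}z_*\times\psi+\operatorname{rot}\psi\times z_*,p)+(\psi\cdot\nabla w_*,q)=-N_1\int_{\Gamma_1}r_1\cdot\psi_n,\tag{5.1}$$

$$-\langle q',\chi\rangle+k(\nabla q,\nabla\chi)+(z_*\cdot\nabla\chi,q)+\beta(\xi\chi,p)=-N_2\int_{\Gamma_2}r_2\chi,\tag{5.2}$$

*and*

$$\int_{\Sigma_1}p_n\cdot(v_1-v_{1*})+\int_{\Sigma_2}(q-r_3)(v_2-v_{2*})\le0\qquad\text{for all }v\in U_a.\tag{5.3}$$

*If $y_*\in L^4(0,T;\mathbf V)$, then also $P'\in L^2(0,T;\mathbf V^*)$.*

*Proof.* In both dimensions $y_*\in S$. Put $L=L_{y_*}$ and $R=\|y_*\|_S+1$. By the trace theorem there is $C_J$ with $|J(d,0)|\le C_J\|d\|_Y$. Put $\kappa=C_JK_R$.

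*Step 1: a multiplier for each variation.* Take any $v\in U_a$ and any $\varphi\in C^1([0,T];\mathbf V)$ with $\varphi(0)=0$. Since $\varphi$ is bounded in $\mathbf V$, both $L\varphi$ and $B(\varphi,\varphi)$ lie in $F$. Set

$$\hat y_\varepsilon=y_*+\varepsilon\varphi,\qquad v_\varepsilon=v_*+\varepsilon(v-v_*),\qquad h=L\varphi-G(v-v_*).$$

For small $\varepsilon>0$ we have $v_\varepsilon\in U_a$ and $\|\hat y_\varepsilon\|_S\le R$. By (2.4),

$$E(\hat y_\varepsilon)-Gv_\varepsilon=\varepsilon h+\varepsilon^2B(\varphi,\varphi).$$

Theorem 3.1(i) gives $(y_\varepsilon,v_\varepsilon)\in M$ with

$$\|y_\varepsilon-\hat y_\varepsilon\|_Y\le\varepsilon K_R\|h+\varepsilon B(\varphi,\varphi)\|_* .$$

(For the problem in $M_e$, obtain $y_\varepsilon$ from Theorem 3.1(ii) and Lemma 4.1 instead.) By optimality and the linearity of $J$,

$$0\le J(y_\varepsilon,v_\varepsilon)-J(y_*,v_*)\le\varepsilon J(\varphi,v-v_*)+\varepsilon\kappa\|h+\varepsilon B(\varphi,\varphi)\|_* .$$

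Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $J(\varphi,v-v_*)+\kappa\|h\|_*\ge0$. By the definition of $\|\cdot\|_*$, this says that

$$\Lambda_{\varphi,v}(P)=J(\varphi,v-v_*)+\int_0^T\langle L\varphi-G(v-v_*),P\rangle\,dt$$

is nonnegative for some $P\in\kappa Y_1$.

*Step 2: one multiplier for all variations.* The ball $\kappa Y_1$ does not depend on $(\varphi,v)$. It is convex and weakly compact in $L^2(0,T;\mathbf V)$, and each $\Lambda_{\varphi,v}$ is affine and weakly continuous on it. These functions form a convex family, because they depend affinely on $(\varphi,v)$, which ranges over a convex set. Lemma 2.3 gives a single $P\in\kappa Y_1$ with

$$\Lambda_{\varphi,v}(P)\ge0\qquad\text{for all }\varphi,\ v.$$

Taking $\varphi=0$ gives (5.3). Taking $v=v_*$ and $\pm\varphi$ gives

$$\int_0^T\langle L\varphi,P\rangle\,dt=-J(\varphi,0).\tag{5.4}$$

In (5.4) let $\varphi=\theta(t)(\psi,\chi)$. For $\theta\in C_c^\infty(0,T)$ we obtain (5.1)–(5.2) in the sense of distributions. Each convective term there is bounded by $C\|y_*\|\,|P|_s\,\|(\psi,\chi)\|$, and $|P|_s\in L^4(0,T)$. This proves both assertions about $P'$. Finally, a function $\theta$ with $\theta(0)=0$ and $\theta(T)=1$ gives $P(T)=0$. □

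**Corollary 5.1 (Pontryagin's maximum principle).** *Under the hypotheses of Theorem 5.1,*

$$p_n\cdot v_{1*}=\max_{\mu\in[\alpha_1,\beta_1]^N}p_n\cdot\mu\quad\text{a.e. on }\Sigma_1,\qquad(q-r_3)v_{2*}=\max_{\mu\in[\alpha_2,\beta_2]}(q-r_3)\mu\quad\text{a.e. on }\Sigma_2 .$$

*Proof.* Let each component of $v$ equal its upper bound where the corresponding component of $(p_n,q-r_3)$ is positive, and its lower bound elsewhere. This control is admissible and attains both maxima pointwise. Both integrands in (5.3) are then nonnegative, so they vanish almost everywhere. □

**Remark 5.1.** The components of $p_n$ and the function $q-r_3$ are switching functions. A component of the optimal control equals its upper bound where its switching function is positive, and its lower bound where it is negative. If these functions vanish only on null sets, the control is bang-bang.

**Remark 5.2.** Formulas (5.42), (5.43) and (5.45) of [1] differ from (5.1)–(5.3) with $r_3=0$ in three ways. The convective terms are not transposed, the weights $N_i$ stand in the inequality instead of the sources, and the sources have the opposite sign. The following example shows that the printed version cannot hold.

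Let $N=2$ and let $\Gamma_1$ be a straight segment. Take $\xi=0$, $y_0=0$, $r_1=0$, $\alpha_1=\beta_1=\alpha_2=1$ and $\beta_2=2$. Let the thermal weight $r$ be the indicator of $\{t>T/2\}$. Then $\int_{\Gamma_1}v_1\cdot\psi_n=0$ for all $\psi\in V$, so the energy equality for $(z,0)$ gives $z=0$. The printed equation for $q$ becomes

$$-\langle q',\chi\rangle+k(\nabla q,\nabla\chi)=\int_{\Gamma_2}r\chi,\qquad q(T)=0 .$$

Its solution is nonnegative by the weak maximum principle. Expand it in the $L^2$-orthonormal eigenfunctions $\mu_j$ of the form $k(\nabla\cdot,\nabla\cdot)$ on $W$, with eigenvalues $\lambda_j$. For $t<T/2$,

$$\int_{\Gamma_2}q(t)=\sum_j\Big(\int_{\Gamma_2}\mu_j\Big)^2\int_{T/2}^Te^{-\lambda_j(\tau-t)}\,d\tau>0 .$$

For the cost $N_2\int_{\Sigma_2}r\,\partial w/\partial n=-(N_2/k)\int_{\Sigma_2}rv_2$, the control $v_{2*}=1+r$ is optimal. For the cost $N_2\int_{\Sigma_2}rw=N_2\int_{\Sigma_2}qv_2$, the control $v_{2*}=1$ is optimal. In both cases $v_2=2$ gives $\int_{\Sigma_2}q(v_2-v_{2*})>0$, contrary to the printed inequality.
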